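# Set-Based Value Functions with Saturated Contractive Costs Are Control Lyapunov Functions on the Entire Domain of Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serry, Sivaranjani and Liu characterized the domain of stabilization (DOS) of a discrete-time system, under local $\ell_p$-stabilizability, by a value function that sums the least running costs over the reachable sets. That function need not be a control Lyapunov function (CLF). We consider continuous systems with compact input, disturbance and target sets and an open state constraint set. For suitable running costs, we prove the characterization under local asymptotic stabilizability alone. This assumption is necessary and sufficient for some running cost to make the value function a CLF on the entire DOS: it is enough to saturate a local CLF whose decay factor is below $(\sqrt5-1)/2$. The threshold is sharp, and the saturation cannot be omitted in general. We also give one system for which none of the previously used power-type costs yields a CLF. The value function still solves a Bellman-type equation without an outer minimization over inputs. In the absence of disturbances, a version computed from finitely many sampled input sequences obeys the same decrease inequality on an inner estimate of the DOS.

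## I. Introduction

When inputs are bounded, only some initial states can be steered to a given target. They form the domain of stabilization (DOS). Ideally, a single function both identifies this set and supplies a feedback that works on all of it.

Optimal control provides such functions. Examples include converse theorems for control Lyapunov functions (CLFs) [4], Zubov-type equations [5], [6], and the extension of a local design by an exit-time or minimum-time problem [7], [8]. Their Bellman equations contain a minimization over inputs, which is inconvenient when the equation serves as a training loss for a neural network.

Serry, Sivaranjani and Liu [1], building on [3], removed that minimization by exchanging it with the sum over time. If $\mathcal R(X,k)$ is the set reachable from $X$ in $k$ steps, their value function is

$$
\mathcal V(X)=\sum_{k=0}^\infty\ \min_{y\in\mathcal R(X,k)}\alpha(y),\tag{1}
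$$

where $\alpha$ is comparable to a power of the distance to the target. A related exchange of supremum and infimum appears for switched linear systems in [9]. The main theorem of [1] states that, under local $\ell_p$-stabilizability, $v(x)=\mathcal V(\{x\})$ is finite exactly on the DOS.

The minima in (1) may lie on different trajectories, so $v$ need not decrease under any input. Theorem 15 of [1] obtains decrease under a global radial identity. Relaxing that condition, and treating state constraints and disturbances, are left open there. Hamilton, Serry, Sivaranjani and Liu [2, Theorem 3] later proved that minimizing $v$ over the successors stabilizes the DOS, provided the Bellman defect

$$
\alpha(x)+\min_u v(f(x,u))-v(x)
$$

satisfies a bound throughout the DOS. This is a hypothesis on the unknown function over the unknown set. They also report numerically that a learned $v$ fails to decrease in places. Their characterization, like that of [1], has no state constraints or disturbances.

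We show that the defect can be controlled on the entire DOS by choosing the running cost from local information. For continuous systems with compact input, disturbance and target sets and an open state constraint set, we prove the following.

1. Under local asymptotic stabilizability, the characterization holds for a nonempty class of costs. In the setting of [1], this class contains all the costs used there (Theorem 3).
2. If the cost is a saturated local CLF with decay factor $\lambda$, the defect is at most $\max\{\lambda,\lambda^2/(1-\lambda)\}\,\alpha$ on the entire DOS. Hence $v$ is a CLF when $\lambda<(\sqrt5-1)/2$. Such costs exist, for every $\lambda$, exactly when the target is locally asymptotically stabilizable (Theorem 4).
3. The decay threshold and the saturation level are both sharp (Theorem 10). A change of cost is unavoidable, since all the costs of [1] fail on one system that satisfies the assumptions of [1] (Theorem 9). These counterexamples have finite input sets.
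4. Without disturbances, the decrease inequality survives sampling and truncation with the same constant (Theorem 7).

Sections II and III fix the notation and the problem. Section IV contains the main results, Section V treats approximations, Section VI gives examples and counterexamples, and Section VII concludes.

## II. Notation and Preliminaries

We write $\mathbb R_+$ and $\mathbb Z_+$ for the nonnegative reals and integers. The interval $[0,\infty]$ carries its usual compact metrizable topology, and $e^{-\infty}=0$. The $k$th iterate of a map $h$ is $h^k$.

For a metric space $Y$, let $\mathcal K(Y)$ be the space of its nonempty compact subsets with the Hausdorff metric. We use four standard facts:

- $\mathcal K(Y)$ is compact when $Y$ is.
- The union of a compact family of compact sets is compact.
- A continuous map acts continuously on compact sets.
- Minimizing or maximizing a continuous function over a fixed compact set preserves continuity in the other variables.

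## III. Problem Formulation

Consider

$$
x_{k+1}=f(x_k,u_k,w_k),\qquad u_k\in U,\quad w_k\in W,\tag{2}
$$

where $U$ and $W$ are nonempty compact subsets of Euclidean spaces and $f:\mathbb R^n\times U\times W\to\mathbb R^n$ is continuous. The target is $\mathcal A\in\mathcal K(\mathbb R^n)$, and the state must remain in an open set $\mathbb X\supseteq\mathcal A$. Write $|x|_{\mathcal A}=\operatorname{dist}(x,\mathcal A)$ and $B_s=\{x:|x|_{\mathcal A}\le s\}$.

A *policy* chooses $u_k$ as a function of $x_0,w_0,\dots,w_{k-1}$. The DOS, denoted by $\mathcal D_{\mathcal A}$, consists of the states $x_0$ from which some policy ensures, for every disturbance sequence, that $x_k\in\mathbb X$ for all $k$ and $|x_k|_{\mathcal A}\to0$.

We call the case in which $W$ is a singleton and $\mathbb X=\mathbb R^n$ *nominal*. It is the setting of [1]. Whenever $W$ is a singleton, we omit $w$.

**Assumption 1 (Local asymptotic stabilizability).** There are $r>0$ and $\beta:[0,r]\times\mathbb Z_+\to\mathbb R_+$, nondecreasing in its first argument and nonincreasing in its second, with

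$$
\lim_{s\downarrow0}\beta(s,0)=0,\qquad \lim_{k\to\infty}\beta(r,k)=0.
$$

From every $x_0\in B_r$, some policy ensures $|x_k|_{\mathcal A}\le\beta(|x_0|_{\mathcal A},k)$ for all $k$ and all disturbances.

The $\ell_p$-stabilizability of [1], [2] also requires that $\beta$ be continuous in $s$, that $\beta(s,0)\le Ms$, and that $\sum_k\beta(r,k)^p<\infty$.

A *running cost* is a continuous function $\alpha:\mathbb R^n\to\mathbb R_+$ that vanishes on $\mathcal A$ and has a positive infimum on $\{|x|_{\mathcal A}\ge s\}$ for every $s>0$. It is a *power cost* if

$$
\underline\alpha\,|x|_{\mathcal A}^{\bar p}\le\alpha(x)\le\overline\alpha\,|x|_{\mathcal A}^{\bar p},\qquad x\in\mathbb R^n,
$$

for positive constants $\underline\alpha,\overline\alpha,\bar p$. The costs in [1], [2] are the power costs with $\bar p\ge p$.

For $g:\mathbb R^n\to[0,\infty]$, set

$$
Tg(x)=\inf_{u\in U}\ \sup_{w\in W}g(f(x,u,w)).
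$$

If $g$ is continuous, both extrema are attained and $Tg$ is continuous. A feedback on $\mathcal D_{\mathcal A}$ is *greedy* for $g$ if it attains the infimum at every state.

A *maximal CLF* is a continuous $g:\mathbb R^n\to[0,\infty]$ that vanishes on $\mathcal A$, is finite exactly on $\mathcal D_{\mathcal A}$, and satisfies $Tg\le g-\ell$ there for some running cost $\ell$. The usual Lyapunov argument takes the following form.

**Lemma 1.** A greedy feedback for a maximal CLF leaves $\mathcal D_{\mathcal A}$ invariant and steers all its points to $\mathcal A$, for all disturbances. The closed loop satisfies the estimate in Assumption 1 for some $r$ and $\beta$.

*Proof.* Along closed-loop trajectories, $g(x_{k+1})\le g(x_k)-\ell(x_k)$. Thus $g(x_k)$ stays finite and $\sum_k\ell(x_k)\le g(x_0)$. This gives invariance and convergence.

Choose $r>0$ with $c:=\max_{B_r}g<\inf_{|x|_{\mathcal A}\ge1}\ell(x)$. Let $\beta(s,k)\le1$ be the supremum of $|x_j|_{\mathcal A}$ over $j\ge k$ and all closed-loop trajectories starting in $B_s$. Since $\ell(x_j)\le g(x_0)$, we have $\beta(s,0)\to0$ as $s\downarrow0$. For $0<s\le r$, every trajectory from $B_r$ enters $B_s$ within $c/\inf_{|x|_{\mathcal A}\ge s}\ell(x)$ steps, and then stays in $B_{\beta(s,0)}$. Hence $\beta(r,k)\to0$. ∎

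Our objective is to obtain a maximal CLF from the construction (1).

## IV. Value Functions

We first extend (1) to system (2). Fix a running cost $\alpha$, a number $\lambda\in(0,1)$, and a continuous *barrier* $b:\mathbb R^n\to[0,\infty]$ that is finite exactly on $\mathbb X$ and vanishes near $\mathcal A$. If $\mathbb X=\mathbb R^n$, we take $b\equiv0$. Otherwise, one choice is

$$
b(x)=\frac{\operatorname{dist}(x,\mathcal N)}{\operatorname{dist}(x,\mathbb R^n\setminus\mathbb X)},
$$

where $\mathcal N\subseteq\mathbb X$ is a compact neighborhood of $\mathcal A$.

State constraints are recorded by a fading maximum of the barrier; compare the running maximum in [10]. On $Z=\mathbb R^n\times[0,\infty]$, define

$$
\hat f((x,z),u,w)=\bigl(f(x,u,w),\ \lambda\max\{z,b(x)\}\bigr),
$$

$$
\hat\alpha(x,z)=\max\bigl\{\alpha(x),\ \min\{1,z\},\ \min\{1,b(x)\}\bigr\}.
$$

Disturbances are handled by families of sets: the controller selects a set in the family, and the disturbance selects a point of that set. For $\mathbf X\in\mathcal K(\mathcal K(Z))$, put

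$$
\mathbf F(\mathbf X)=\{\hat f(H\times W):H\in\mathcal K(Z\times U),\ \operatorname{pr}_Z H\in\mathbf X\},\qquad
\Psi(\mathbf X)=\min_{X\in\mathbf X}\max_{X}\hat\alpha .
$$

The admissible sets $H$ form a nonempty closed subset of the compact space $\mathcal K((\bigcup\mathbf X)\times U)$. Therefore $\mathbf F(\mathbf X)\in\mathcal K(\mathcal K(Z))$. The value functions are

$$
\mathcal V(\mathbf X)=\sum_{k=0}^\infty\Psi(\mathbf F^k(\mathbf X)),\qquad \mathcal W=1-e^{-\mathcal V}.
$$

Their restrictions to states are $v(x)=\mathcal V(\{\{(x,0)\}\})$ and $\omega=1-e^{-v}$.

To evaluate them, define continuous functions on $\mathbb R^n$ by

$$
b_k=\min\{1,\lambda^kb\},\qquad m_0=\max\{\alpha,b_0\},\qquad m_{k+1}=\max\{b_{k+1},Tm_k\}.\tag{3}
$$

**Lemma 2.** For all $\mathbf X$ and $k$,

$$
\Psi(\mathbf F^k(\mathbf X))=\min_{X\in\mathbf X}\ \max_{(x,z)\in X}\ \max\bigl\{m_k(x),\min\{1,\lambda^kz\}\bigr\}.
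$$

In particular, $v=\sum_{k\ge0}m_k$.

*Proof.* Let $\hat T$ be the operator $T$ for $\hat f$, and let $g$ be continuous on $Z$. If $\operatorname{pr}_ZH=X$, then $\max_{\hat f(H\times W)}g\ge\max_X\hat Tg$. Equality holds when $H$ is the compact set of pairs $(\zeta,u)$ such that $\zeta\in X$ and $u$ attains $\hat Tg(\zeta)$. Thus

$$
\min_{Y\in\mathbf F(\mathbf X)}\max_Y g=\min_{X\in\mathbf X}\max_X\hat Tg.
$$

Apply this identity $k$ times. Induction using (3) gives $\hat T^k\hat\alpha(x,z)=\max\{m_k(x),\min\{1,\lambda^kz\}\}$, which completes the proof. ∎

In the nominal case, $m_k(x)=\min_{\mathcal R(\{x\},k)}\alpha$. The value of $\mathcal V$ at the family $\{\{(x,0)\}:x\in X\}$ is then exactly (1). In general, finite-horizon dynamic programming gives

$$
m_k(x_0)=\min_{\text{policies}}\ \sup_{w_0,w_1,\dots}\ \max\Bigl\{\alpha(x_k),\ \max_{0\le j\le k}b_{k-j}(x_j)\Bigr\}.\tag{4}
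$$

Call $\alpha$ *summable* if $\sum_k\sup_O m_k<\infty$ for some neighborhood $O$ of $\mathcal A$. Under $\ell_p$-stabilizability, every power cost with $\bar p\ge p$ is summable, because (4) gives $m_k\le\overline\alpha\,\beta(r,k)^{\bar p}$ on a small neighborhood. The next result therefore contains [1, Theorem 2].

**Theorem 3 (Characterization).** Let Assumption 1 hold and let $\alpha$ be summable. Then

$$
\{v<\infty\}=\{\omega<1\}=\mathcal D_{\mathcal A},
$$

and $v:\mathbb R^n\to[0,\infty]$ is continuous.

*Proof.* By Assumption 1, we may take $O$ open and contained in $\mathcal D_{\mathcal A}$. Let $G$ be the set of points that have a neighborhood $O'$ with $\sum_k\sup_{O'}m_k<\infty$. Then $G$ is open and $O\subseteq G\subseteq\{v<\infty\}$.

**($\{v<\infty\}\subseteq\mathcal D_{\mathcal A}$)** Let $v(x_0)<\infty$, and set $a=\min\{1,\inf_{\mathbb R^n\setminus O}\alpha\}>0$. Some $k$ satisfies $m_k(x_0)<a$. By (4), some policy ensures $b(x_j)<\infty$ for $j\le k$ and $\alpha(x_k)<a$. The state thus stays in $\mathbb X$ and reaches $O\subseteq\mathcal D_{\mathcal A}$. Concatenating policies gives $x_0\in\mathcal D_{\mathcal A}$.

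**($\mathcal D_{\mathcal A}\subseteq G$)** Suppose that $x\in\mathbb X$ and $f(x,u,W)\subseteq G$ for some $u$. A finite cover gives an open set $O'\supseteq f(x,u,W)$ with $\sum_k\sup_{O'}m_k<\infty$. On a small neighborhood of $x$, we have $f(\cdot,u,W)\subseteq O'$, and $b$ and $m_0$ are bounded by a constant $C$. On that neighborhood,

$$
m_{k+1}\le C\lambda^{k+1}+\sup_{O'}m_k ,
$$

so $x\in G$.

Consequently, at a point of $\mathbb X\setminus G$, every input admits a disturbance that keeps the successor outside $G$. Starting outside $G$, and against any policy, the disturbance can therefore force the state either to leave $\mathbb X$ or to avoid $O$ forever. This proves the inclusion.

The three sets $G$, $\{v<\infty\}$ and $\mathcal D_{\mathcal A}$ thus coincide. On $G$, the series for $v$ converges locally uniformly. At every other point $v=\infty$, and continuity there follows from the lower semicontinuity of a sum of nonnegative continuous functions. ∎

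### A. The Control Lyapunov Property

Call a running cost *$\lambda$-contractive* if $\alpha\le1$, the set $S=\{\alpha<1\}$ is bounded, and

$$
b=0\quad\text{and}\quad T\alpha\le\lambda\alpha\qquad\text{on }S.\tag{5}
$$

Condition (5) involves the dynamics only on $S$. It implies Assumption 1: take $B_r\subseteq S$ and

$$
\beta(s,k)=\sup\{|y|_{\mathcal A}:\alpha(y)\le\lambda^k\max\nolimits_{B_s}\alpha\}.
$$

Such costs come directly from a local design. Suppose that $\nu$ is a running cost, that $\{\nu<1\}$ is bounded, and that $b=0$ and $T\nu\le\mu\nu$ on this set, with $\mu<1$. Then

$$
\alpha=\min\{\nu,1\}^q\tag{6}
$$

is $\lambda$-contractive whenever $\mu^q\le\lambda$.

Define

$$
\varepsilon(\lambda)=\max\Bigl\{\lambda,\frac{\lambda^2}{1-\lambda}\Bigr\},\qquad \lambda_*=\frac{\sqrt5-1}{2}.
$$

Then $\varepsilon(\lambda)<1$ exactly when $\lambda<\lambda_*$, and $\varepsilon(\lambda)\to0$ as $\lambda\to0$.

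**Theorem 4 (Main result).**

(a) Every $\lambda$-contractive cost is summable, and its value function satisfies

$$
\min_{u\in U}\max_{w\in W}v(f(x,u,w))\le v(x)-(1-\varepsilon(\lambda))\,\alpha(x),\qquad x\in\mathcal D_{\mathcal A}.\tag{7}
$$

If $\lambda<\lambda_*$, then $v$ is a maximal CLF.

(b) Under Assumption 1, for every $\lambda\in(0,1)$ and every neighborhood $\mathcal N$ of $\mathcal A$, there is a $\lambda$-contractive cost with $S\subseteq\mathcal N$.

(c) Assumption 1 holds if and only if $v$ is a maximal CLF for some choice of $\lambda$ and running cost.

Part (a) rests on the following lemma. The minimizing inputs for different horizons may disagree, but one of two consecutive horizons always supplies a good input.

**Lemma 5.** Let $m_k:\mathbb R^n\to[0,1]$, $k\in\mathbb Z_+$, be any functions such that, for all $x$ and $k$:

- **(P1)** if $m_k(x)<1$, then $m_{k+1}(x)\le\lambda m_k(x)$;
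- **(P2)** if $m_{k+1}(x)<1$, then some $u\in U$ satisfies $m_k(f(x,u,w))\le m_{k+1}(x)$ for all $w$.

Let $v=\sum_km_k$. If $v(x)<\infty$, then one of the inputs given by (P2) satisfies

$$
\sup_w v(f(x,u,w))\le v(x)-(1-\varepsilon(\lambda))\,m_0(x).
$$

*Proof.* Put $a_j=m_j(x)$. If $j\ge1$ and $a_j<1$, apply (P2) with $k=j-1$. At each resulting successor, the first $j-1$ terms of the series for $v$ are at most $1$. The next term is at most $a_j$, and the later terms decay by (P1). The successor's value is therefore at most

$$
Q_j:=j-1+\frac{a_j}{1-\lambda}.
$$

**Case 1: $a_0<1$.** Here $a_1\le\lambda a_0$ and $v(x)\ge a_0+a_1$. Hence

$$
Q_1-v(x)+a_0\le\frac{\lambda a_1}{1-\lambda}\le\frac{\lambda^2}{1-\lambda}\,a_0 .
$$

**Case 2: $a_0=1$.** Let $\tau\ge1$ be the first index with $a_\tau<1$. Then $v(x)\ge\tau+a_\tau+a_{\tau+1}$ and $0\le a_{\tau+1}\le\lambda$. Also,

$$
\min\{Q_\tau,Q_{\tau+1}\}\le(1-\lambda)Q_\tau+\lambda Q_{\tau+1}
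=\tau-1+\lambda+a_\tau+\frac{\lambda a_{\tau+1}}{1-\lambda}.
$$

It follows that

$$
\min\{Q_\tau,Q_{\tau+1}\}-v(x)+1\le\lambda+\frac{2\lambda-1}{1-\lambda}\,a_{\tau+1}.
$$

The right side is affine in $a_{\tau+1}$. Its values at $0$ and $\lambda$ are $\lambda$ and $\lambda^2/(1-\lambda)$, so it is at most $\varepsilon(\lambda)$. ∎

*Proof of Theorem 4.* **(a)** For a $\lambda$-contractive cost, the functions in (3) take values in $[0,1]$, and $m_0=\alpha$. Property (P2) follows from $Tm_k\le m_{k+1}$.

We prove (P1) by induction. For $k=0$, it follows from (5). Assume it for $k$, and let $m_{k+1}(x)<1$. Then $b_{k+1}(x)<1$, so

$$
b_{k+2}(x)=\lambda b_{k+1}(x)\le\lambda m_{k+1}(x).
$$

For the input in (P2), every successor $y$ satisfies $m_k(y)\le m_{k+1}(x)<1$. By the induction hypothesis, $m_{k+1}(y)\le\lambda m_{k+1}(x)$. Now (3) gives $m_{k+2}(x)\le\lambda m_{k+1}(x)$.

By (P1), $m_k\le\lambda^k\alpha$ on $S$. Thus $\alpha$ is summable and $v$ vanishes on $\mathcal A$. Since (5) implies Assumption 1, Theorem 3 applies. Together with Lemma 5, it gives the remaining claims.

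**(b)** We build a local CLF and rescale it, following the classical converse Lyapunov approach (compare [4], [11]).

*Step 1: a local CLF.* Let $\sigma:\mathbb R_+\to[0,1]$ interpolate linearly between the points $(\beta(r,k)+2^{-k},2^{-k})$, with $\sigma(0)=0$ and $\sigma=1$ beyond $\beta(r,0)+1$. It is continuous, nondecreasing, and positive on $(0,\infty)$. Set

$$
\ell(x)=\sigma(|x|_{\mathcal A}),\qquad \eta(s)=\sum_k\sigma(\beta(s,k))\le2\quad(0\le s\le r).
$$

By dominated convergence, $\eta(s)\to0$ as $s\downarrow0$.

Define $J_0=0$, $J_{j+1}=\ell+TJ_j$, and $J=\sup_jJ_j$. The function $J_j$ is the optimal worst-case value of $\sum_{k<j}\ell(x_k)$. It is continuous in $x$ and nondecreasing in $j$. We have $J\ge\ell$ everywhere, and $J(x)\le\eta(|x|_{\mathcal A})$ on $B_r$.

Let $0<s\le r$, $j\sigma(s)>2$, and $x\in B_r$. Under an optimal policy for $J_j(x)\le2$, every trajectory enters $B_s$ before time $j$. Switching to the policy of Assumption 1 at the first entry shows that

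$$
J(x)\le J_j(x)+\eta(s).
$$

Hence $J_j\to J$ uniformly on $B_r$, and $J$ is continuous there.

If $J(x)<\infty$, the sets $\{u\in U:\max_wJ_j(f(x,u,w))\le J(x)-\ell(x)\}$ are nonempty, compact and nested. A common element $u$ satisfies

$$
\sup_wJ(f(x,u,w))\le J(x)-\ell(x).\tag{8}
$$

*Step 2: rescaling.* Choose $r_0\in(0,r)$ with $B_{r_0}\subseteq\mathcal N\cap\{b=0\}$, and put $c=\sigma(r_0)$. The function $\min\{J,c\}$ equals $c$ wherever $|x|_{\mathcal A}\ge r_0$, so it is continuous on $\mathbb R^n$. For $0<t\le c$, define

$$
\chi(t)=\min\bigl\{c,\ \inf\{\ell(x):J(x)\ge t\}\bigr\},\qquad
\gamma(t)=t-\frac1{2c}\int_0^t\chi(s)\,ds,
$$

and let $\gamma(0)=0$. The function $\chi$ is nondecreasing, and it is positive because $J\le\eta(|\cdot|_{\mathcal A})$ on $B_r$. Thus $\gamma$ is continuous and strictly increasing, with $t-\chi(t)\le\gamma(t)<t$ for $t>0$. When $J(x)<c$, the right side of (8) is therefore at most $\gamma(J(x))$.

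The sequence $\gamma^k(c)$ decreases to $0$. Let $\psi$ be the increasing affine map from $[\gamma(c),c]$ onto $[\lambda,1]$. Extend it by $\psi(\gamma^k(t))=\lambda^k\psi(t)$ and $\psi(0)=0$. This gives an increasing homeomorphism $[0,c]\to[0,1]$ with $\psi\circ\gamma=\lambda\psi$.

The function $\alpha=\psi(\min\{J,c\})$ is a running cost with $S=\{J<c\}\subseteq B_{r_0}$. By (8), it satisfies (5).

**(c)** One direction follows from (a) and (b), and the other from Lemma 1. ∎

In the nominal case, (7) is the defect bound assumed in [2, Theorem 3], with parameters $\theta=0$ and $q=\varepsilon(\lambda)$ in the notation used there. For contractive costs, it is thus a consequence of a local inequality.

Summing (7), as in relaxed dynamic programming [12], also bounds performance. In the nominal case, if $\lambda<\lambda_*$, every greedy trajectory satisfies

$$
v(x_0)\le V^*(x_0)\le\sum_k\alpha(x_k)\le\frac{v(x_0)}{1-\varepsilon(\lambda)},
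$$

where $V^*$ is the optimal accumulated cost. Moreover, $v$ lies between the minimum time to reach $S$ and that time plus $1/(1-\lambda)$. This links the construction to the designs of [7], [8].

### B. Bellman-Type Equations

As in [1], the equation for the value function involves no minimization of the unknown function over inputs.

**Theorem 6.** For every running cost, $\mathcal V=\Psi+\mathcal V\circ\mathbf F$, and $\mathcal G=\mathcal W$ solves

$$
1-\mathcal G(\mathbf X)=e^{-\Psi(\mathbf X)}\bigl(1-\mathcal G(\mathbf F(\mathbf X))\bigr),\qquad \mathbf X\in\mathcal K(\mathcal K(Z)).\tag{9}
$$

If $\alpha$ is $\lambda$-contractive, then $\mathcal W$ is the only bounded solution for which $\mathcal G(\mathbf X)\to0$ as $\Psi(\mathbf X)\to0$.

*Proof.* Both equations follow by shifting the series. If $\alpha$ is $\lambda$-contractive and $\Psi(\mathbf X)<1$, Lemma 2 and (P1) give $\mathcal V(\mathbf X)\le\Psi(\mathbf X)/(1-\lambda)$. So $\mathcal W$ satisfies the limit condition.

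For any solution, iteration gives

$$
1-\mathcal G(\mathbf X)=\exp\Bigl(-\sum_{k<N}\Psi(\mathbf F^k(\mathbf X))\Bigr)\bigl(1-\mathcal G(\mathbf F^N(\mathbf X))\bigr).
$$

If $\mathcal V(\mathbf X)=\infty$, boundedness yields $\mathcal G(\mathbf X)=1$. Otherwise $\Psi(\mathbf F^N(\mathbf X))\to0$, and the limit condition yields $\mathcal G(\mathbf X)=\mathcal W(\mathbf X)$. ∎

## V. DOS Estimation

Throughout this section, $\alpha$ is $\lambda$-contractive with $\lambda<\lambda_*$.

### A. Finite-Horizon Approximation from Sampled Inputs

Let $W$ be a singleton; state constraints are allowed. In [1], [2], reachable sets are approximated by finitely many random trajectories. We show that (7) is preserved if the sample is closed under shifts and the tail of the series is completed geometrically. The shift argument is familiar from predictive control [13].

Let $\mathcal L$ be a finite set of words over $U$ of length at most $N$. Assume that it contains the empty word and is closed under deletion of the first letter. A word $\pi$ of length $|\pi|$ *succeeds at $x$* if its trajectory from $x$ stays in $\mathbb X$ and its endpoint $x^\pi$ lies in $S$. Let $\tilde{\mathcal D}$ be the set of states at which some word of $\mathcal L$ succeeds. This set is open, and $S\subseteq\tilde{\mathcal D}\subseteq\mathcal D_{\mathcal A}$.

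With the convention $\min\emptyset=1$, define

$$
\tilde m_k(x)=\min\{\lambda^{k-|\pi|}\alpha(x^\pi):\pi\in\mathcal L\text{ succeeds at }x,\ |\pi|\le k\},\qquad \tilde v=\sum_k\tilde m_k .
$$

Outside $\tilde{\mathcal D}$ we have $\tilde v=\infty$. On $\tilde{\mathcal D}$, the series reduces to the finite expression $\sum_{k<N}\tilde m_k+\tilde m_N/(1-\lambda)$. The function $\tilde v$ need not be continuous.

**Theorem 7.**

(a) There is a feedback $\kappa$ on $\tilde{\mathcal D}$ with

$$
\tilde v(f(x,\kappa(x)))\le\tilde v(x)-(1-\varepsilon(\lambda))\,\alpha(x).
$$

Each $\kappa(x)$ is the first letter of a word of $\mathcal L$ or a minimizer of $\alpha(f(x,\cdot))$. This feedback leaves $\tilde{\mathcal D}$ invariant, makes $\mathcal A$ stable, and steers every point of $\tilde{\mathcal D}$ to $\mathcal A$.

(b) Draw $N_{\rm traj}$ words of length $N$, with independent letters from a fixed distribution of full support on $U$. Let $\mathcal L$ consist of their contiguous subwords. For every compact $K\subseteq\mathcal D_{\mathcal A}$, there are $N_0$, $C$ and $\theta<1$ such that, for $N\ge N_0$, the inclusion $K\subseteq\tilde{\mathcal D}$ holds with probability at least $1-C\theta^{N_{\rm traj}}$.

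*Proof.* (a) We have $\tilde m_0=\alpha$, and (P1) follows by reusing a minimizing word.

For (P2), let $\pi$ attain $\tilde m_{k+1}(x)<1$. If $\pi$ is nonempty, apply its first letter. The rest of $\pi$ belongs to $\mathcal L$ and succeeds at the successor $y$ with the same endpoint, so $\tilde m_k(y)\le\tilde m_{k+1}(x)$. If $\pi$ is empty, apply a minimizer of $\alpha(f(x,\cdot))$. By (5), the successor satisfies $\tilde m_k(y)\le\lambda^k\alpha(y)\le\lambda^{k+1}\alpha(x)=\tilde m_{k+1}(x)$.

Lemma 5 now gives the inequality. It implies invariance and the bound $\sum_k\alpha(x_k)\le\tilde v(x_0)/(1-\varepsilon(\lambda))$. This bound gives convergence. It also gives stability, since $\tilde v\le\alpha/(1-\lambda)$ on $S$.

(b) At each point of $K$, some word over $U$ succeeds. Success is an open condition on the pair of state and word, an observation also used in [14]. Hence there are finitely many open sets $O_1,\dots,O_C$ covering $K$, and nonempty relatively open sets $P_i\subseteq U^{n_i}$, such that each word of $P_i$ succeeds throughout $O_i$.

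Let $N_0=\max_in_i$. By full support, there is $\theta<1$ such that a sampled word has a prefix in $P_i$ with probability at least $1-\theta$, for each $i$. Independence and a union bound finish the proof. ∎

### B. Neural Network Approximation

The procedure in [1, Section VI] searches for a sublevel set of a learned function on which some input decreases that function. With a contractive cost, uniform accuracy guarantees such decrease outside $S$, up to an explicit level.

**Theorem 8.** Let $\lambda\le1/2$ and $\delta>0$. Suppose that $|\omega_{\rm nn}-\omega|\le\delta$ on $\mathbb X$, and put $\mathcal D_{\rm nn}=\{x\in\mathbb X:\omega_{\rm nn}(x)\le1-5\delta\}$. Then

$$
\{\omega\le1-6\delta\}\subseteq\mathcal D_{\rm nn}\subseteq\mathcal D_{\mathcal A}.
$$

At each $x\in\mathcal D_{\rm nn}\setminus S$, some input ensures that every successor $y$ lies in $\mathbb X$ and satisfies $\omega_{\rm nn}(y)\le\omega_{\rm nn}(x)-\delta/2$.

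*Proof.* The inclusions follow from Theorem 3. At $x\in\mathcal D_{\rm nn}\setminus S$, we have $1-\omega(x)\ge4\delta$ and $\alpha(x)=1$. By (7), a greedy input for $v$ gives $v(y)\le v(x)-1/2$ for every successor. Hence $y\in\mathbb X$, and

$$
\omega(x)-\omega(y)\ge(e^{1/2}-1)(1-\omega(x))\ge\tfrac52\delta .
$$

Subtracting the approximation error $2\delta$ gives the claim. ∎

Such inputs bring the state into $S$ in finitely many steps, after which the local feedback from (5) takes over. Theorem 8 assumes the uniform error bound; it does not assert that training attains it.

## VI. Examples

All examples are nominal, with $\mathcal A=\{0\}$, and are treated analytically.

### A. The Two Benchmarks of Serry, Sivaranjani and Liu

The first system in [1] is

$$
f(x,u)=\bigl(x_1+0.1x_2,\ \ x_2+0.1(x_1+x_1^3+x_2+u)\bigr),\qquad|u|\le\tfrac12 .
$$

Put $y_1=x_1$ and $y_2=x_1+x_2$. The input $u=y_1-y_1^3-2.5y_2$ gives $y_1^+=0.9y_1+0.1y_2$ and $y_2^+=0.95y_2$. Take $\nu=\frac92\max\{|y_1|,2|y_2|\}$. On $\{\nu\le1\}$, we have $|u|\le\frac29+\frac{2.5}9=\frac12$.

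The second system is

$$
f(x,u)=\bigl(x_1+0.1x_2,\ \ x_2+0.1x_3,\ \ x_3+0.1(x_1+x_1^3-x_2+u)\bigr),\qquad|u|\le1 .
$$

Add the coordinate $y_3=x_1+2x_2+x_3$. The input $u=-3y_1-y_1^3+4y_2-2.5y_3$ gives $y_i^+=0.9y_i+0.1y_{i+1}$ for $i=1,2$, and $y_3^+=0.95y_3$. Take $\nu=6\max\{|y_1|,2|y_2|,4|y_3|\}$. On $\{\nu\le1\}$, we have $|u|\le\frac{15}{16}+\frac1{216}<1$.

In both cases $T\nu\le0.95\,\nu$ on $\{\nu\le1\}$, and $0.95^{14}<1/2$. With the cost $\alpha=\min\{\nu,1\}^{14}$, the singleton restriction $v$ of (1) is therefore a maximal CLF, and $Tv\le v-\alpha/2$ on the entire DOS.

Theorem 15 of [1] applies to neither system, whatever the cost. It assumes $\alpha=\phi\circ\rho$ and $T\rho=\Gamma\circ\rho$, with $\rho$ continuous and $\phi,\Gamma$ continuous and nondecreasing. This gives $T\alpha=\phi\circ\Gamma\circ\rho$. In both systems, some $x^*\ne0$ reaches the origin in one step. Since $\alpha(x^*)>0$, we have $\rho(x^*)>\rho(0)$, so $T\alpha$ would vanish on the neighborhood $\{\rho<\rho(x^*)\}$ of the origin. But $T\alpha(x)=0$ requires $x_1+0.1x_2=0$.

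### B. Failure of Power Costs

A quadratic cost can fail even for a stable linear system. Take $f(x,u)=(8x_2+4u,\ u)$, $U=[-1,1]$ and $\alpha=x_1^2+x_2^2$. Zero input reaches the origin in two steps, so $v=\alpha+T\alpha$. This function is strictly convex, and it equals $x_1^2+\frac{81}{17}x_2^2$ for $|x_2|\le\frac{17}{32}$. Near the origin, its greedy feedback gives $x_2^+=-\frac{544}{353}x_2$, which is unstable.

The next result treats all power costs at once.

**Theorem 9.** There are scalar systems with three input values that have the following properties.

(a) The system is $\ell_p$-stabilizable for every $p>1$. For every power cost, every greedy feedback for $v$ fixes all sufficiently small positive states.

(b) The system satisfies Assumption 1, but $\{v<\infty\}\ne\mathcal D_{\mathcal A}$ for every power cost.

(c) The system is locally exponentially stabilizable, but no running cost satisfies $Tv=v-\alpha$ on $\mathcal D_{\mathcal A}$.

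Part (c) shows that the relative defect, which Theorem 4 makes arbitrarily small, cannot always be made zero.

*Proof.* Let $h:[0,1]\to[0,1]$ be continuous and increasing, with $h(0)=0$ and $0<h(s)<s$ for $s>0$. Take $U=\{0,1,2\}$ and

$$
\begin{aligned}
&f(x,0)=-h(|x|),\qquad f(x,1)=x+3 &&(|x|\le1),\\
&f(x,0)=f(x,1)=-h^2(\max\{3-x,0\}) &&(2\le x\le4),\\
&f(x,2)=x&&(x\in\mathbb R).
\end{aligned}\tag{10}
$$

Extend $f$ continuously. Assumption 1 holds with $r=1$ and $\beta(s,k)=h^k(s)$.

From $s\in(0,1]$, the path $s\mapsto3+s\mapsto0$ reaches the target in two steps. From $-t\in[-1,0)$, the states reachable in $k$ steps are $-h^j(t)$ for $0\le j\le k$, and $3-h^j(t)$ for $0\le j<k$.

Fix a running cost. Take $s>0$ so small that $2\max_{[-s,s]}\alpha<\min_{[2,4]}\alpha$. The three successors of $s$ then have the values

$$
\begin{aligned}
v(s)&=\alpha(s)+\min\{\alpha(s),\alpha(-h(s))\},\\
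v(3+s)&=\alpha(3+s)>v(s),\\
v(-h(s))&=\sum_{k\ge1}\ \min_{1\le j\le k}\alpha(-h^j(s)).
\end{aligned}\tag{11}
$$

(a) Let $h(s)=s/(1+s)$, so that $h^k(s)=s/(1+ks)$. This gives $\ell_p$-stabilizability for $p>1$, with $M=1$. For a power cost,

$$
v(s)\le2\overline\alpha s^{\bar p},\qquad v(-h(s))\ge\underline\alpha\lfloor1/s\rfloor(s/2)^{\bar p}.
$$

For small $s$, the only greedy input is therefore $u=2$.

(b) Let $h(s)=1/\ln(1+e^{1/s})$, so that $h^k(s)=1/\ln(k+e^{1/s})$. For $0<t\le1$, the state $-t$ belongs to $\mathcal D_{\mathcal A}$. Yet $v(-t)\ge\underline\alpha\sum_kh^k(t)^{\bar p}=\infty$.

(c) Let $h(s)=s/2$. Each of the three values in (11) strictly exceeds $\min\{\alpha(s),\alpha(-h(s))\}=v(s)-\alpha(s)$. ∎

### C. Sharpness of the Threshold and of the Saturation

Fix $\mu\in(0,1)$. A *$\mu$-pair* consists of a nominal system and a running cost $\nu$ such that $\{\nu<1\}$ is bounded and $T\nu\le\mu\nu$ on this set. We determine exactly which variants of (6) work for all such pairs.

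**Theorem 10.** Let $q>0$ and $c\in(0,\infty]$, and use the cost $\alpha=\min\{\nu,c\}^q$. The following are equivalent.

1. $c\le1$ and $\mu^q<\lambda_*$.
2. For every $\mu$-pair, $v$ is a maximal CLF.
3. For every $\mu$-pair, every greedy feedback for $v$ steers all of $\mathcal D_{\mathcal A}$ to $\mathcal A$.

Moreover, for each $\lambda\in(0,\lambda_*]$, the constant $\varepsilon(\lambda)$ in (7) cannot be decreased.

*Proof.* **(1 ⇒ 2 ⇒ 3)** The cost $c^{-q}\alpha$ is $\mu^q$-contractive. In the nominal case, scaling the cost scales $v$ by the same factor. Apply Theorem 4(a) and then Lemma 1.

**(3 ⇒ 1)** Suppose first that $\lambda:=\mu^q\ge\lambda_*$. Use (10) with $h(s)=\mu s$ and $\nu(x)=|x|$. For small $s>0$, (11) gives

$$
v(s)=(1+\lambda)s^q,\qquad v(-h(s))=\frac{\lambda}{1-\lambda}s^q.\tag{12}
$$

Since $\lambda\ge1-\lambda^2$, the input $u=2$ is greedy at $s$, and it fixes $s$.

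Suppose next that $c>1$. Choose $1<y_0<y_1<c$, and then an integer $L\ge2$ with $Ly_1^q>(L+1)y_0^q$. Choose further points $y_1<y_2<\dots<y_L<c$. Let $U=\{0,1\}$ and $f(x,1)=x$. Let $f(\cdot,0)$ be a continuous function with

$$
f(x,0)=\mu x\quad(|x|\le1),\qquad f(y_i,0)=y_{i+1}\quad(i<L),\qquad f(y_L,0)=0.
$$

With $\nu(x)=|x|$, this is a $\mu$-pair, and $y_0\in\mathcal D_{\mathcal A}$. We have $v(y_0)=(L+1)y_0^q<Ly_1^q=v(y_1)$. Every greedy feedback therefore fixes $y_0$.

**(The constant)** Let $\lambda\le\lambda_*$. Use (10) with $h(s)=\lambda s$ and the $\lambda$-contractive cost $\alpha=\min\{|x|,1\}$. By (12) with $q=1$, at small $s>0$,

$$
Tv(s)-v(s)+\alpha(s)=\frac{\lambda^2}{1-\lambda}\,\alpha(s).
$$

Choose the extension in (10) so that $f(5,0)=\lambda-1$ and $f(5,1)=4$. Then $v(\lambda-1)=v(4)=1$ and $v(5)=2-\lambda$, so

$$
Tv(5)-v(5)+\alpha(5)=\lambda\,\alpha(5).
$$

Both terms in the definition of $\varepsilon(\lambda)$ are thus attained. ∎

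## VII. Conclusion

The set-based value function of [1] becomes a CLF on the entire DOS when its running cost is a saturated local CLF with decay factor below $(\sqrt5-1)/2$. Such a cost exists exactly when the target is locally asymptotically stabilizable. The result allows compact disturbance sets and open state constraints, and its constants are sharp over the class of continuous systems with compact input sets.

We have not determined whether the threshold improves for narrower classes, such as linear systems with convex input sets. The sampling result also leaves open an efficient treatment of disturbances, and it gives no dimension-independent bound on the number of samples.
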